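# Instant Runoff without Diffusion of Responsibility

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-making mechanism is diffusion-free if no two agents are ever responsible for the same outcome. Naumov and Tao proved that, with consecutive moves and perfect information, every such mechanism is an "elected dictatorship". This paper asks which voting rules these mechanisms implement when $n$ agents have strict, commonly known preferences over $m$ alternatives and play by backward induction.

The main result is that instant-runoff voting, with ties broken by a fixed ranking of coalitions, is implemented exactly by a diffusion-free mechanism that ends within $nm+1$ moves. Plurality and Borda already fail for seven agents and three alternatives. An anonymous diffusion-free rule exists if and only if $n$ has no divisor in $\{2,\dots,m\}$, and then one exists that always selects an instant-runoff winner.

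In general, a rule is diffusion-free if and only if, on every $n$ preference profiles, it agrees with some diffusion-free rule. For fixed $m\ge 3$, every neutral rule agrees with a diffusion-free rule on all but a fraction of profiles that is exponentially small in $n$.

## Introduction

A group that makes a decision, whether its members are people or software agents, usually wants every member's preferences to count. It also wants someone in particular to answer for the result. Naumov and Tao (2025a) found a tension between these wishes. Following Frankfurt's (1969) principle of alternative possibilities, they call an agent *responsible* for an outcome if at some point the agent had a strategy to prevent it. They show that a consecutive, perfect-information mechanism that never makes two agents responsible at once is an *elected dictatorship*: on every decision path, some agent acquires the power to choose any alternative.

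Their theorem describes who holds power at the end. It does not say whose preferences the decision reflects, since the agents in their model have none. We give the agents preferences and ask **which voting rules can be carried out without diffusion of responsibility**.

Consider the Roman Republic, where a dictator was named by a consul. Figure 1 shows a small version of this arrangement. Agent 3, the consul, names agent 1 or agent 2, who then chooses among alternatives $x$, $y$, and $z$.

```
            (3)
          /     \
       (1)       (2)
      / | \     / | \
     x  y  z   x  y  z
```
*Figure 1: Consul mechanism.*

The consul cannot prevent any alternative, so only the dictator is responsible. Suppose, however, that the consul knows what the other two want. If two of the three agents have the same favorite, that alternative is chosen. If all three favorites differ, the consul's favorite drops out and his preference between the other two decides the matter.

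This is *instant-runoff voting*, the rule used for the Australian House of Representatives. It repeatedly deletes the alternative with the fewest supporters and transfers them to their next remaining choice. In Figure 1, a three-way tie is broken against the consul.

With more agents, the count can have many rounds, and it is much less clear that it can be reproduced. Simply holding the rounds does not work, because strategic agents need not vote sincerely. Nevertheless, Theorem 1 shows that **for any numbers of agents and alternatives, instant runoff is implemented exactly by a diffusion-free mechanism**. Ties are broken by a fixed ranking of the groups of supporters. Here and throughout, preferences are strict and commonly known to the agents, who play by backward induction. The mechanism itself does not depend on the preferences.

The core of the mechanism is a relay. One agent holds a baton while coalitions are called out, from the strongest to the weakest. A holder who belongs to the coalition being called must pass the baton to someone outside it. The last holder is the dictator. Backward induction reads this list from the weakest coalition to the strongest, and in doing so it performs the instant-runoff count.

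Other familiar rules fare worse. Plurality and Borda cannot be implemented without diffusion for seven agents and three alternatives. For three agents and four alternatives, neither can any rule that always selects the Condorcet winner when there is one (Proposition 1).

The tie-breaking in Figure 1 treats the consul differently from the others. One may ask whether an elected dictatorship can be *anonymous*, so that the outcome never changes when agents exchange preferences. Theorem 2 shows that **with $n$ agents and $m$ alternatives, an anonymous diffusion-free rule exists exactly when $n$ has no divisor in $\{2,\dots,m\}$**. In that case, the rule can be required to select an instant-runoff winner.

Two more results concern the whole class of diffusion-free rules. By Theorem 3, whenever a rule is not diffusion-free, some $n$ profiles witness this. By Theorem 4, for fixed $m\ge3$ and large $n$, any rule that treats the alternatives symmetrically becomes diffusion-free after a change on an exponentially small fraction of profiles.

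Other work on responsibility in mechanisms concerns outcomes for which nobody is responsible (Braham and van Hees 2018; Naumov and Tao 2025b), the complexity of verification (Jiang and Naumov 2025), and deliberately making several agents responsible (Mohsen and Naumov 2026). Jiang and Naumov leave the design of mechanisms without gaps and diffusion for future work. The mechanisms built here have exactly one responsible agent at every outcome.

In implementation theory, Figure 1 is known as the kingmaker mechanism (Hurwicz and Schmeidler 1978; Moulin 1979). Herrero and Srivastava (1992) give general conditions for implementation by backward induction. The broad possibility theorems of Moore and Repullo (1988) and Glazer and Perry (1996) use private goods or lotteries, which are not available here. To our knowledge, instant runoff has not previously been implemented exactly by backward induction in a deterministic mechanism without transfers, even with diffusion allowed.

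The closest predecessor of Theorem 2 is due to Moulin (1980). Under the same arithmetic condition, he implements an efficient, anonymous, and neutral rule by sophisticated voting, and we use his idea of reaching symmetry through repeated vetoes. Theorem 2 adds that a single agent can bear all the responsibility and that the outcome can always be an instant-runoff winner. Theorem 3 is an interpolation result in the style of Baker and Pixley (1975). Questions similar to those behind Theorems 3 and 4 were studied for majority voting trees by Srivastava and Trick (1996) and Horan (2013).

The next section gives the definitions. We then develop the tools and prove the four theorems. Two longer proofs appear in the appendix.

## Decision-Making Mechanisms

Fix a set $Ag=\{1,\dots,n\}$ of agents and a set $Alt$ of $m\ge2$ alternatives. A *coalition* is a subset of $Ag$. The first three definitions are those of Naumov and Tao (2025a).

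**Definition 1.** A *mechanism* is a finite rooted tree whose non-leaf nodes are labeled with agents and whose leaves are labeled with alternatives, so that every alternative labels some leaf.

The *height* of a tree is the largest number of edges, or moves, on a path from the root to a leaf.

**Definition 2.** For an agent $i$ and a set $S\subseteq Alt$, the set of nodes $win_i(S)$ is defined recursively. It consists of

1. the leaves labeled with an element of $S$,
2. the nodes labeled with $i$ that have a child in $win_i(S)$,
3. the nodes labeled with another agent that have all their children in $win_i(S)$.

**Definition 3.** Agent $i$ is *responsible* at a leaf labeled $x$ if the path from the root to this leaf meets $win_i(Alt\setminus\{x\})$. A mechanism is *diffusion-free* if at most one agent is responsible at each leaf. Agent $i$ is a *dictator at* node $v$ if $v\in win_i(\{x\})$ for every $x\in Alt$.

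In Figure 1, agents 1 and 2 are dictators at their own nodes, and nobody is a dictator at the root. We use the following result.

**Fact** (Naumov and Tao 2025a, Theorem 1). *In a diffusion-free mechanism, every path from the root to a leaf contains a node at which some agent is a dictator.*

A *profile* $P$ assigns to each agent $i$ a strict linear order $\succ_i^P$ on $Alt$. We write $top_i(P)$ for the favorite alternative of agent $i$, and $Top(P)=\{top_i(P)\mid i\in Ag\}$. A *rule* is a function from profiles to alternatives. In particular, each $top_i$ is a rule. Table 1 shows the profiles used in our examples.

| Profile | Agents 1, 2, 3 | Agents 4, 5 | Agents 6, 7 |
|---|---|---|---|
| $U$ | $x\succ y\succ z$ | $y\succ z\succ x$ | $z\succ y\succ x$ |
| $V$ | $x\succ y\succ z$ | $y\succ z\succ x$ | $y\succ z\succ x$ |
| $W$ | $x\succ z\succ y$ | $y\succ x\succ z$ | $y\succ x\succ z$ |

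*Table 1: Three profiles with seven agents.*

**Definition 4.** The *value* of a leaf of a mechanism at profile $P$ is its label. The value of a node labeled $i$ is the $\succ_i^P$-best of the values of its children. A mechanism *implements* rule $F$ if the value of its root at every profile $P$ is $F(P)$. A rule is *diffusion-free* if some diffusion-free mechanism implements it.

Since preferences are strict, the value of the root is the outcome of every subgame-perfect equilibrium. We denote the set of diffusion-free rules by $\mathcal D$.

For a permutation $\pi$ of $Alt$, the profile $\pi P$ is obtained from $P$ by renaming each $x$ as $\pi(x)$. We call it a *renaming* of $P$. For a permutation $\sigma$ of $Ag$, the profile $\sigma P$ gives agent $\sigma(i)$ the order $\succ_i^P$.

**Definition 5.** A rule $F$ is *neutral* if $F(\pi P)=\pi(F(P))$ for all $\pi$ and $P$. It is *anonymous* if $F(\sigma P)=F(P)$ for all $\sigma$ and $P$.

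Given a profile and a set $X\subseteq Alt$, the *support* of $x\in X$ in $X$ is the coalition of agents whose favorite element of $X$ is $x$. An alternative is an *instant-runoff winner* if it can be the last survivor when, starting from $Alt$, one repeatedly deletes an alternative with the fewest supporters among those that remain. To obtain a rule, we must resolve ties.

**Definition 6.** A *strength order* is a strict linear order $\lhd$ on coalitions such that $C\subsetneq D$ implies $C\lhd D$.

For example, one can order coalitions by size and order those of equal size in any fixed way. One can also use total weight in place of size, for any positive weights of the agents.

**Definition 7.** For a strength order $\lhd$ and a profile $P$, let $X_0=Top(P)$. While $|X_j|\ge2$, let $D_{j+1}$ be the $\lhd$-least of the supports in $X_j$, and obtain $X_{j+1}$ by deleting the alternative with this support. The process ends at a singleton $X_r$, whose element is $IRV_\lhd(P)$. The set $\{D_1,\dots,D_r\}$ is the *record* of $P$.

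The supports in each $X_j$ are nonempty and disjoint, so the process is well defined. The record consists of at most $\min(m,n)-1$ nonempty proper subsets of $Ag$.

If $\lhd$ orders coalitions by size, then $IRV_\lhd(P)$ is an instant-runoff winner. Indeed, the alternatives outside $Top(P)$ have no supporters, and deleting them first changes nobody's favorite. If also $\{6,7\}\lhd\{4,5\}$, then profile $U$ has $D_1=\{6,7\}$, $D_2=\{1,2,3\}$, and winner $y$.

## Technical Results

We first reduce diffusion-free mechanisms to procedures that elect an agent. We then show how public announcements combine many such procedures into one, and how a relay performs the instant-runoff count. Two further subsections treat symmetry and typical profiles. The theorems are collected at the end of the section.

### Elections

**Definition 8.** An *election* is a finite rooted tree in which all nodes, including the leaves, are labeled with agents. The value at profile $P$ of a leaf labeled $i$ is $top_i(P)$. The values of other nodes, and the rule implemented, are as in Definition 4.

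For rules $F$ and $G$, let $F\vee_i G$ be the rule that selects, at each profile $P$, the $\succ_i^P$-best element of $\{F(P),G(P)\}$. The rules implemented by elections are exactly those built from $top_1,\dots,top_n$ by the operations $\vee_1,\dots,\vee_n$.

**Lemma 1.** *In a mechanism, every node in $win_i(\{top_i(P)\})$ has value $top_i(P)$ at profile $P$.*

*Proof.* Use induction along Definition 2. The claim is immediate for a leaf. At a node labeled $i$, some child has value $top_i(P)$, and agent $i$ prefers nothing to it. At any other node, all children have this value. □

**Lemma 2.** *A rule is diffusion-free iff some election implements it. If the election has height $h$, then the rule is implemented by a mechanism of height at most $h+1$ with exactly one responsible agent at each leaf.*

*Proof.* ($\Rightarrow$) Take a diffusion-free mechanism. By the Fact, we can cut every path at its first node that has a dictator. Label this new leaf with the dictator. By Lemma 1, the resulting election implements the same rule.

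($\Leftarrow$) Take an election $E$. Say that agent $i$ *controls* a node if it is

- a leaf labeled $i$,
- a non-leaf node labeled $i$ with a child that $i$ controls, or
- a non-leaf node with another label, all of whose children $i$ controls.

By the induction used for Lemma 1, a node controlled by $i$ has value $top_i(P)$ at every profile $P$.

Every leaf is controlled by someone. Cut each path at its first controlled node, and label that node with an agent who controls it. Call these nodes *final*. Give each final node $m$ leaf children, one for each alternative. The resulting mechanism $M$ implements the same rule as $E$ and has height at most $h+1$.

Fix an agent $i$ and an alternative $x$. A final node has a child labeled $x$ and a child labeled otherwise. Hence, it belongs to $win_i(Alt\setminus\{x\})$ iff its label is $i$, and in that case $i$ controls it in $E$.

Above the final nodes, the recursion defining $win_i$ in $M$ is the same as the recursion defining control in $E$. Thus, any node strictly above the final nodes that belongs to $win_i(Alt\setminus\{x\})$ is controlled by $i$ in $E$. By the choice of the final nodes, there is no such node. A leaf labeled $x$ does not belong to this set either. Therefore, the one agent responsible at a leaf of $M$ is the label of its parent. □

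So $\mathcal D$ is the smallest set of rules that contains $top_1,\dots,top_n$ and is closed under $\vee_1,\dots,\vee_n$. This gives a necessary condition, which includes a form of Tideman's (1987) independence of clones.

**Lemma 3.** *Let $F\in\mathcal D$.*

1. *$F(P)\in Top(P)$ for every profile $P$.*
2. *If $\varphi:Top(P)\to Top(Q)$ is a surjection such that $x\succeq_i^P y$ implies $\varphi(x)\succeq_i^Q\varphi(y)$ for every agent $i$ and all $x,y\in Top(P)$, then $F(Q)=\varphi(F(P))$.*
3. *$F$ is neutral.*

*Proof.* Item 1 holds for each $top_i$ and is preserved by each $\vee_i$.

For item 2, the assumptions make $\varphi(top_i(P))$ the $\succ_i^Q$-best element of $Top(Q)$, which is $top_i(Q)$. Also, $\varphi$ maps the $\succ_i^P$-best element of $\{x,y\}$ to the $\succ_i^Q$-best element of $\{\varphi(x),\varphi(y)\}$. Hence, item 2 holds for each $top_i$ and is preserved by each $\vee_i$.

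Item 3 is the case $Q=\pi P$ and $\varphi=\pi$. □

**Proposition 1.** *For $n=7$ and $m=3$, neither plurality nor Borda is diffusion-free, however ties are broken. For $n=3$ and $m=4$, no diffusion-free rule selects the Condorcet winner whenever there is one.*

*Proof.* In Table 1, the unique plurality winner is $x$ at $U$ and $y$ at $V$. This contradicts item 2 of Lemma 3 for the map $\varphi(x)=x$, $\varphi(y)=\varphi(z)=y$.

The Borda scores of $x,y,z$ are $6,11,4$ at $V$ and $10,8,3$ at $W$. This contradicts the same item for the identity map on $\{x,y\}$.

Finally, let three agents have distinct favorites and all rank the fourth alternative second. A majority prefers this alternative to each other one, but item 1 of Lemma 3 excludes it. □

### Announcements

Asking the agents to report the state of the world is a standard device in implementation theory (Maskin 1999). In the next lemma, one correct report is enough, and some agent always has a reason to make it.

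**Lemma 4.** *Let $F$ be a rule such that $F(P)\in Top(P)$ for every $P$. Let $K$ be a finite set, and let $E(k_1,\dots,k_n)$ be an election of height at most $h$ for each tuple in $K^n$. Suppose that for each profile $P$ there is $k_P\in K$ such that $E(k_1,\dots,k_n)$ has value $F(P)$ at $P$ whenever $k_P\in\{k_1,\dots,k_n\}$. Then an election of height at most $n+h$ implements $F$.*

*Proof.* Let agents $1,\dots,n$, in turn, announce elements $k_1,\dots,k_n$ of $K$, and then hold election $E(k_1,\dots,k_n)$.

Fix a profile $P$, and choose an agent $i$ with $top_i(P)=F(P)$. Consider any node $v$ at which $i$ makes the announcement. If $i$ announces $k_P$, then every election that can follow has value $F(P)$. Thus, the corresponding child of $v$ has value $F(P)$. As this is the favorite of agent $i$, node $v$ has value $F(P)$.

Every path from the root to a leaf passes through such a node $v$. Therefore, the root has value $F(P)$. □

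### Relays

In this subsection, a strength order $\lhd$ is fixed.

**Lemma 5.** *In Definition 7, $D_1\lhd D_2\lhd\dots\lhd D_r$.*

*Proof.* Let $1\le j<r$, and let $x$ be the alternative deleted from $X_j$. Let $S$ be its support in $X_{j-1}$. Then $D_j\lhd S$, because $x$ was not deleted from $X_{j-1}$. Also $S\subseteq D_{j+1}$, because a surviving alternative keeps its supporters. Hence, $D_j\lhd D_{j+1}$ by Definition 6. □

**Definition 9.** Let $C_1\lhd\dots\lhd C_L$ be nonempty proper subsets of $Ag$, where $L\ge0$. Their *relay* is the following election. Agent 1 starts with a baton. For $l=L,L-1,\dots,1$, a holder who belongs to $C_l$ chooses an agent outside $C_l$ and passes the baton to that agent. A holder outside $C_l$ keeps it. The leaf is labeled with the last holder.

```
(1) ─┬─ [4]
     ├─ [5]
     ├─ (6) ── one of [1] [2] [3] [4] [5]
     └─ (7) ── one of [1] [2] [3] [4] [5]
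```
*Figure 2: The relay of $C_1=\{6,7\}$ and $C_2=\{1,2,3\}$. Brackets mark leaves.*

At profile $U$, agents 6 and 7 in Figure 2 would pass the baton to agent 4 or 5. Thus, the outcome is $y$ whatever agent 1 does. This relay was built from the record of $U$. The key lemma shows that arbitrary further coalitions can be added without harm.

**Lemma 6.** *If the list $C_1\lhd\dots\lhd C_L$ includes every coalition in the record of $P$, then its relay has value $IRV_\lhd(P)$ at $P$.*

*Proof.* Let $t_i^l$ be the value at $P$ of the position in which agent $i$ holds the baton and coalitions $C_l,\dots,C_1$ remain to be called. Then $t_i^0=top_i(P)$. For $l\ge1$, let
$$Y_l=\{t_a^{l-1}\mid a\notin C_l\}.$$
By Definition 9, $t_i^l$ is the favorite of agent $i$ in $Y_l$ if $i\in C_l$, and $t_i^l=t_i^{l-1}$ otherwise.

Let $j(l)$ be the number of coalitions from the record among $C_1,\dots,C_l$. By Lemma 5, these are $D_1,\dots,D_{j(l)}$. We prove by induction on $l$ that
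$$t_i^l\text{ is the favorite of agent }i\text{ in }X_{j(l)},\text{ for every agent }i.\tag{1}$$
For $l=0$, this holds because $X_0=Top(P)$.

Let $l\ge1$ and $j=j(l-1)$. By the induction hypothesis,
$$Y_l=\{x\in X_j\mid\text{the support of }x\text{ in }X_j\text{ is not a subset of }C_l\}.\tag{2}$$
For $i\notin C_l$, the favorite of $i$ in $X_j$ lies in $Y_l\subseteq X_j$, so it is also the favorite of $i$ in $Y_l$. Thus, $t_i^l$ is the favorite of $i$ in $Y_l$ for *every* agent $i$. It remains to show that $Y_l=X_{j(l)}$.

*Case 1:* $j=r$. Then $j(l)=r$. The only element of $X_r$ has support $Ag$, which is not a subset of $C_l$. Hence, $Y_l=X_r$ by (2).

*Case 2:* $j<r$. Coalition $D_{j+1}$ occurs in the list at position $l$ or later, so $C_l\unlhd D_{j+1}$. Suppose that some $x\in X_j$ has support $S\subseteq C_l$. Then
$$S\unlhd C_l\unlhd D_{j+1}\unlhd S,$$
where the first inequality holds by Definition 6 and the last by Definition 7. Hence, $S=C_l=D_{j+1}$, and $x$ is the alternative deleted from $X_j$.

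Consequently, if $C_l\ne D_{j+1}$, then $j(l)=j$, and $Y_l=X_j$ by (2). If $C_l=D_{j+1}$, then $j(l)=j+1$, and $Y_l=X_{j+1}$ by (2).

This proves (1). Since $j(L)=r$, the value $t_1^L$ of the relay is the only element of $X_r$. □

### Symmetry

For a rule $F$ and a permutation $\sigma$ of $Ag$, define $F^\sigma(P)=F(\sigma P)$. Directly from the definitions,
$$(F^\sigma)^\tau=F^{\sigma\tau},\qquad top_i^\sigma=top_{\sigma^{-1}(i)},\qquad (F\vee_iG)^\sigma=F^\sigma\vee_{\sigma^{-1}(i)}G^\sigma.\tag{3}$$

**Definition 10.** A nonempty set of rules is *stable* if it is closed under all operations $\vee_i$ and all maps $F\mapsto F^\sigma$.

By Lemma 2 and (3), the set $\mathcal D$ is stable. The next lemma is proved in the appendix, using voting by veto (Mueller 1978) in the spirit of Moulin (1980).

**Lemma 7.** *If $n$ has no divisor in $\{2,\dots,m\}$, then every stable set contains an anonymous rule.*

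### Balanced Profiles

In this subsection, $m\ge3$.

**Definition 11.** A profile $P$ is *balanced* if $Top(P)=Alt$ and, for all distinct alternatives $x,y,z$, more than $n/7$ agents have $x\succ_i^Py\succ_i^Pz$.

Fix profiles $P$ and $Q$. Agent $i$ *combines* the pairs $(x,y)$ and $(x',y')$ into the pair consisting of the $\succ_i^P$-best of $x,x'$ and the $\succ_i^Q$-best of $y,y'$. A relation $R\subseteq Alt^2$ is *closed* if it contains every agent's combination of any two of its elements. The proof of the next lemma is also in the appendix.

**Lemma 8.** *Let $P$ and $Q$ be balanced profiles that are not renamings of each other. If $R\subseteq Alt^2$ is closed and both of its projections equal $Alt$, then $R=Alt^2$.*

**Lemma 9.** *Let $P_1,\dots,P_k$ be balanced profiles, no two of which are renamings of each other. For any $x_1,\dots,x_k\in Alt$, there is $F\in\mathcal D$ such that $F(P_j)=x_j$ for all $j\le k$.*

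*Proof.* Use induction on $k$. For $k\le1$, a suitable rule $top_i$ works. For $k\ge2$, let
$$R=\{(F(P_1),F(P_2))\mid F\in\mathcal D\text{ and }F(P_j)=x_j\text{ for }3\le j\le k\}.$$
This relation is closed with respect to $P_1$ and $P_2$, because each $\vee_i$ preserves both conditions on $F$. The induction hypothesis, applied with $P_2$ omitted, shows that the first projection of $R$ is $Alt$. Omitting $P_1$ gives the same for the second projection. Hence, $(x_1,x_2)\in R$ by Lemma 8. □

### Main Results

**Theorem 1.** *For all $n\ge1$ and $m\ge2$ and every strength order $\lhd$, the rule $IRV_\lhd$ is implemented by a mechanism of height at most $n\cdot\min(m,n)+1$ in which exactly one agent is responsible at each leaf.*

*Proof.* Let $s=\min(m,n)-1$. Let $K$ consist of all sets of at most $s$ nonempty proper subsets of $Ag$. Let $E(k_1,\dots,k_n)$ be the relay of the coalitions in $k_1\cup\dots\cup k_n$. Its height is at most $ns$.

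Let $k_P\in K$ be the record of $P$. By Lemma 6, the election $E(k_1,\dots,k_n)$ has value $IRV_\lhd(P)$ at $P$ whenever $k_P\in\{k_1,\dots,k_n\}$. Also, $IRV_\lhd(P)\in Top(P)$ by Definition 7. Thus, by Lemma 4, an election of height at most $n+ns$ implements $IRV_\lhd$. Lemma 2 turns it into the required mechanism. □

The tree in this proof is wide, but each move can be described by $O(nm)$ bits.

**Theorem 2.** *For all $n\ge1$ and $m\ge2$, the following are equivalent:*

1. *$n$ has no divisor in $\{2,\dots,m\}$,*
2. *some anonymous diffusion-free rule selects an instant-runoff winner at every profile,*
3. *some diffusion-free rule is anonymous.*

*Proof.* ($1\Rightarrow2$) Let $\mathcal R$ be the set of diffusion-free rules that always select an instant-runoff winner. It is nonempty by Theorem 1, applied to a strength order that ranks coalitions by size. It is closed under $\vee_i$, because $(F\vee_iG)(P)\in\{F(P),G(P)\}$. It is closed under $F\mapsto F^\sigma$, because $P$ and $\sigma P$ have the same instant-runoff winners. By Lemma 7, the set $\mathcal R$ contains an anonymous rule.

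($2\Rightarrow3$) This is immediate.

($3\Rightarrow1$) Let $F\in\mathcal D$ be anonymous, and suppose that $d\in\{2,\dots,m\}$ divides $n$. Choose distinct alternatives $x_1,\dots,x_d$. Define a profile $P$ as follows. For each of the $d$ cyclic shifts of $x_1,\dots,x_d$, exactly $n/d$ agents begin their ranking with that shift. All agents then rank the remaining alternatives in one common order.

Let $\pi$ shift $x_1,\dots,x_d$ cyclically by one position and fix the other alternatives. Then $\pi P=\sigma P$ for some permutation $\sigma$ of the agents. By item 3 of Lemma 3 and anonymity,
$$\pi(F(P))=F(\pi P)=F(\sigma P)=F(P).$$
However, $F(P)\in\{x_1,\dots,x_d\}$ by item 1 of Lemma 3, and $\pi$ fixes none of these alternatives. □

**Theorem 3.** *A rule $F$ is diffusion-free iff, for any profiles $P_1,\dots,P_n$, not necessarily distinct, some diffusion-free rule agrees with $F$ on $P_1,\dots,P_n$.*

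*Proof.* Only the right-to-left direction needs an argument. The assumption and item 1 of Lemma 3 give $F(P)\in Top(P)$ for every $P$. Let $K$ be the set of all profiles, and let $k_P=P$. By the assumption and Lemma 2, for any $P_1,\dots,P_n$ there is an election $E(P_1,\dots,P_n)$ that has value $F(P_j)$ at each $P_j$. Hence, $F\in\mathcal D$ by Lemma 4 and Lemma 2. □

**Theorem 4.** *If $m\ge3$, then every neutral rule agrees with some diffusion-free rule on all balanced profiles. The fraction of profiles that are not balanced is at most $me^{-n/m}+m^3e^{-n/882}$.*

*Proof.* Let $G$ be a neutral rule. Choose one profile from each class of balanced profiles under renaming. By Lemma 9, some $F\in\mathcal D$ agrees with $G$ on the chosen profiles. Rule $F$ is neutral by Lemma 3, so it agrees with $G$ on all their renamings.

Now choose a profile uniformly at random. A given alternative is nobody's favorite with probability $(1-1/m)^n\le e^{-n/m}$. The number $Z$ of agents who rank a given triple in a given order is binomial with mean $n/6$. Hoeffding's (1963) inequality gives $\Pr[Z\le n/6-\varepsilon n]\le e^{-2\varepsilon^2n}$ for $\varepsilon>0$. With $\varepsilon=1/42$, we obtain $\Pr[Z\le n/7]\le e^{-n/882}$. A union bound over the alternatives and the ordered triples completes the proof. □

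Theorem 4 applies, for example, to plurality and Borda with ties broken by the ranking of agent 1.

## Conclusion

Avoiding diffusion of responsibility in a consecutive mechanism forces a group to elect a dictator. When preferences are strict and commonly known, the decision can nevertheless coincide with the instant-runoff count at every profile. It can also treat all agents alike exactly when their number has no divisor in $\{2,\dots,m\}$. Two questions remain open: whether the anonymous rule in Theorem 2 can be implemented in polynomially many moves of polynomial description length, and whether the number $n$ of profiles in Theorem 3 can be replaced by a constant.

## Technical Appendix

**Lemma 7.** *If $n$ has no divisor in $\{2,\dots,m\}$, then every stable set contains an anonymous rule.*

*Proof.* There are finitely many rules, so the given set has an inclusion-minimal stable subset $\mathcal R$. Fix a profile $P$, and let
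$$X=\{F(P)\mid F\in\mathcal R\}.$$
It suffices to show that $|X|=1$. Indeed, since $P$ is arbitrary, $\mathcal R$ then consists of a single rule $F$, and stability gives $F^\sigma=F$ for every $\sigma$.

By stability, $F(\sigma P)\in X$ for all $F\in\mathcal R$ and all $\sigma$. For $x\in X$, let $\lambda(x)$ be the number of agents who, at $P$, rank $x$ last among the elements of $X$.

**Claim.** *For every $F\in\mathcal R$ and $x\in X$, if $\sigma$ is a uniformly random permutation of $Ag$, then $\Pr[F(\sigma P)=x]=\lambda(x)/n$.*

*Proof of Claim.* Both sides sum to 1 over $x\in X$. Thus, if the claim fails for $F$, there is $x\in X$ such that
$$|\{\sigma\mid F(\sigma P)=x\}|+1\le\lambda(x)\,q,\qquad\text{where }q=(n-1)!.\tag{4}$$

Form a list of $nq+1$ entries: the rule $F^\sigma$ for each permutation $\sigma$, and one more copy of $F$. Let agents $1,\dots,n$, in turn, each strike out $q$ of the remaining entries. The outcome is given by the one entry left. Backward induction in this procedure defines a rule $G$. It is built from the entries by the operations $\vee_i$, so $G\in\mathcal R$.

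We show that $G(\tau P)\ne x$ for every permutation $\tau$. Call an entry *bad* if it selects $x$ at $\tau P$. Call an agent an *opponent* if, at $\tau P$, the agent ranks $x$ last in $X$. There are $\lambda(x)$ opponents and, by (3) and (4), at most $\lambda(x)q$ bad entries. Call a position *safe* if the number of remaining bad entries is at most $q$ times the number of opponents yet to move. The initial position is safe.

By backward induction, no safe position has value $x$ at $\tau P$:

- If all agents have moved, then the remaining entry is not bad.
- If the mover is not an opponent, then all children are safe.
- If the mover is an opponent, then striking out as many bad entries as possible leads to a safe child. Its value lies in $X\setminus\{x\}$, so the mover prefers it to $x$.

Hence, $G$ belongs to the set $\{H\in\mathcal R\mid H(\tau P)\ne x\text{ for all }\tau\}$. This set is closed under each $\vee_i$ and each map $H\mapsto H^\sigma$, so it is stable. It is a proper subset of $\mathcal R$ because $x\in X$. This contradicts the minimality of $\mathcal R$. ⊠

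Every $x\in X$ equals $F(P)$ for some $F\in\mathcal R$, so the Claim gives $\lambda(x)\ge1$. Suppose that $|X|\ge2$. Choose $x\in X$ with the largest $\lambda(x)$, and put $p=\lambda(x)/n$. Then
$$1/m\le p<1.\tag{5}$$
For each agent $i$, let $b_i$ be the sum of $\lambda(y)/n$ over all $y\in X$ such that $x\succ_i^Py$.

Fix $F\in\mathcal R$ and an integer $k\ge1$. Choose an agent $i$ and permutations $\sigma_1,\dots,\sigma_k$ uniformly and independently, and consider the random rule
$$H=F^{\sigma_1}\vee_i\dots\vee_iF^{\sigma_k}\in\mathcal R.$$
We compute $\Pr[H(P)=x]$ in two ways.

First, by (3), the rule $H^\tau$ has the same distribution as $H$ for each fixed $\tau$. Taking $\tau$ uniform and independent of $H$, and applying the Claim to each realization of $H$, we get
$$\Pr[H(P)=x]=\Pr[H(\tau P)=x]=p.$$

Second, by the Claim, the alternatives $F^{\sigma_1}(P),\dots,F^{\sigma_k}(P)$ are independent samples from the distribution $\lambda/n$. For a fixed agent $i$, the $\succ_i^P$-best sample is $x$ with probability $(b_i+p)^k-b_i^k$.

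Averaging over $i$ and comparing the two computations gives
$$\sum_{i=1}^n(b_i+p)^k=\sum_{i=1}^nb_i^k+\lambda(x)\qquad\text{for all }k\ge1.\tag{6}$$

Let $A$ be the multiset of the numbers $b_i+p$. Let $B$ be the multiset of the nonzero numbers $b_i$, together with $\lambda(x)$ copies of 1. By (6), these finite multisets of positive numbers have the same $k$-th power sum for every $k\ge1$. Hence, $A=B$. Otherwise, after common elements are cancelled, the largest remaining number would dominate as $k\to\infty$.

Some agent ranks $x$ last in $X$ and so has $b_i=0$. Thus, $p\in A$. Moreover, if $a\in A$ and $a\ne1$, then $a\in B$ implies $a=b_i$ for some $i$, and so $a+p\in A$. Since $A$ is finite, the sequence $p,2p,3p,\dots$ must hit 1. Thus, $dp=1$ for some integer $d$.

By (5), we have $2\le d\le m$. Also, $n=d\,\lambda(x)$. This contradicts the assumption of the lemma. □

**Lemma 8.** *Let $m\ge3$, and let $P$ and $Q$ be balanced profiles that are not renamings of each other. If $R\subseteq Alt^2$ is closed and both of its projections equal $Alt$, then $R=Alt^2$.*

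*Proof.* Let $N(x)=\{y\mid(x,y)\in R\}$. These sets are nonempty and cover $Alt$.

Suppose first that all of them are singletons. Then $R$ is the graph of a permutation $\pi$. If $x\succ_i^Px'$, then agent $i$ combines $(x,\pi(x))$ and $(x',\pi(x'))$ into a pair in $R$ with first coordinate $x$. Thus, $\pi(x)\succ_i^Q\pi(x')$. Hence, $Q=\pi P$, contrary to the assumption. Therefore, a largest set $N(x_0)$ has at least two elements.

Next, we show that $N(x_0)=Alt$. Otherwise, take $z\notin N(x_0)$ and $x'$ with $(x',z)\in R$. Consider any $y\in N(x_0)$, and choose $y'\in N(x_0)\setminus\{y\}$. Since $Q$ is balanced, some agent $i$ has $y\succ_i^Qz\succ_i^Qy'$.

This agent combines $(x_0,y')$ and $(x',z)$ into a pair with second coordinate $z$. Since $(x_0,z)\notin R$, it follows that $x'\succ_i^Px_0$. Then the same agent combines $(x_0,y)$ and $(x',z)$ into $(x',y)$, so $y\in N(x')$. As $y$ was arbitrary, $N(x')\supseteq N(x_0)\cup\{z\}$. This contradicts the choice of $x_0$.

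Finally, suppose that $N(x)\ne Alt$ for some $x$. Then $x\ne x_0$. Three of the six orders of a triple containing $x$ and $x_0$ put $x$ above $x_0$. Since $P$ is balanced, more than $3n/7$ agents prefer $x$ to $x_0$ at $P$.

Choose a triple that meets both $N(x)$ and its complement. Four of its six orders put some element outside $N(x)$ above some element of $N(x)$. Since $Q$ is balanced, more than $4n/7$ agents prefer, at $Q$, some $z\notin N(x)$ to some $y\in N(x)$.

Some agent belongs to both groups. This agent combines $(x,y)\in R$ and $(x_0,z)\in R$ into $(x,z)$, which contradicts $z\notin N(x)$. Therefore, $R=Alt^2$. □
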